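\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Pc}{\mathcal P}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ord}{ord}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{A Linear Dimension Bound for the Identifiability of Nonparametric Mixtures of Multiple Scaled and Independent Component Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Identifiability is studied for finite mixtures in which each component is a linear image of finitely many independent sources. The mixing matrices, the numbers of sources and the source laws are unknown and component-specific. The only regularity assumption is a finite moment of some positive order. Every linear relation among the characteristic functions of such components is shown to split, locally, into relations in which $s$ components differ in fewer than $8(s-1)$ directions. Suppose, then, that every $s\ge2$ components of a $G$-component mixture differ in at least $16s-8$ directions. Any representation with at most $G$ components has the same mixing proportions and, near the origin, the same component characteristic functions. If the mixture has an exponential moment, it has the same components. Both linear bounds are optimal up to a factor that tends to two.
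\end{abstract}

\section{Introduction}
Model-based clustering identifies clusters with the components of a finite mixture, and so it is meaningful only when the mixture determines its components. Many models for high-dimensional clustering give each component its own directions, along which it varies independently. Examples are Gaussian subspace clustering \citep{bouveyron07}, mixtures of multiple scaled $t$ and generalized hyperbolic distributions \citep{forbes14,tortora14}, and mixtures of independent component analysis (ICA) models \citep{lee00}. \citet{tang17} combine the first two ideas in a mixture of joint generalized hyperbolic distributions (JGHDs). Their discussion of identifiability, like that of \citet{browne15}, uses the asymptotics of Bessel functions. This leaves a basic question: are the clusters determined by their component-specific directions, or only by the parametric form imposed along those directions?

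Two special cases are well understood. For one component, the answer comes from the Darmois--Skitovich theorem \citep{comon94,eriksson04}. For components that share known axes, it comes from the uniqueness of tensor decompositions \citep{kruskal77,hall03,allman09,lovitz23}. In that case, of order $G$ separating coordinates suffice for $G$ components, and binomial mixtures show that this order is needed \citep{teicher63}. Neither approach applies when the directions are unknown and vary across components. \citet{zhu19} fit this nonparametric model and leave its identifiability open. I know of no published solution.

This paper shows that a number of separating directions linear in $G$ still suffices. The components may have non-orthogonal directions, more sources than coordinates, Gaussian noise, discrete sources or infinite variance. Assume only that $\E\|X\|^\epsilon<\infty$ for some $\epsilon>0$. Suppose that every $s\ge2$ components differ in at least $16s-8$ directions, in the sense of Definition~\ref{d:sep}. Theorem~\ref{t:id} shows that, among all representations with at most $G$ components, the mixing proportions are then unique, and so are the component characteristic functions near the origin. No separation is required of the competing representation. The statement is false if $16s-8$ is replaced by $8s-8$.

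The linear growth has a simple consequence for subspace clustering. Suppose the mixture has an exponential moment, and the component covariance matrices depart from a common matrix on linearly independent subspaces. Then sixteen dimensions per cluster identify the components, whatever the number of clusters (Corollary~\ref{c:cov}).

The proof has three parts. First, a linear relation among the components either simplifies on a family of slices, or it forces the factors involved to be meromorphic of finite order. This uses ideas from the regularity theory of functional equations \citep[see][]{jarai05}. Second, a meromorphic relation is reduced to relations among products of linear forms, by expanding it at a point chosen through matroid intersection. Third, the rank of these last relations is bounded.

Relations among products of linear forms are known as depth-three identities \citep{dvir07,kayal09}. The best published bound that I know over the reals is quadratic \citep{saxena13}, so the linear bound needed here is proved in full. The idea of a ``nucleus'', followed by a Sylvester--Gallai theorem outside it, is due to \citet{saxena13}. The link between dependent logarithmic forms and critical sets appears in \citet{cohen12}. The counting argument in Theorem~\ref{t:id} follows \citet{lovitz23}.

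\section{Mixtures of Independent Component Distributions}
\subsection{Ridge Products}
\begin{Definition}
An independent component (IC) distribution on $\R^p$ is the law of $\sum_{j=1}^m a_jS_j$, where $m$ is finite, $a_j\in\R^p$, and $S_1,\ldots,S_m$ are independent real random variables.
\end{Definition}

Constant and Gaussian sources are allowed. Multiple scaled distributions have $m=p$ and orthonormal $a_j$. Throughout, balls are open and nonempty unless called closed, and $P_Y$ is the orthogonal projection onto a real subspace $Y$. The same notation is used for complexifications.

\begin{Definition}
Let $\A\subset\R^p$ be a finite set of pairwise non-parallel unit vectors, called directions. A flat is a subspace spanned by a subset of $\A$. A ridge product on a ball $\Omega$ is a nonzero constant times $\prod_{a\in\A}f_a(a't)$, where each $f_a$ is complex-valued, locally H\"older continuous and nowhere zero. Functions $F_g$, $g\in S$, differ only in $Y$ if all the ratios $F_g/F_h$ are functions of $P_Yt$.
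\end{Definition}

Products and quotients of ridge products are ridge products, as are their restrictions to affine subspaces. If an IC distribution has a finite moment of order $\epsilon>0$, then so does each source with $a_j\neq0$, by Fubini's theorem. The characteristic functions of these sources are then H\"older continuous. Hence the characteristic function of the distribution is a ridge product on every ball where it has no zeros.

A \emph{circuit} is a linearly dependent family whose proper subfamilies are linearly independent. Besides standard complex analysis \citep{hayman64}, four known results are used.
\begin{enumerate}
\item[(K1)] A finite set of real vectors spanning at least $2r+1$ dimensions contains $r+1$ linearly independent vectors whose span contains no other vector of the set, apart from multiples of these \citep{hansen65,bonnice67}.
\item[(K2)] Two matroids on a finite set $E$, with rank functions $r_1$ and $r_2$, have a common independent set of size $\min_{A\subseteq E}\{r_1(A)+r_2(E\setminus A)\}$ \citep{edmonds70}.
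\item[(K3)] If $\sum_jQ_je^{\theta_j}=0$, where the $Q_j$ are rational functions and the $\theta_j$ are polynomials with pairwise nonconstant differences, then every $Q_j$ is zero. This is the elementary case of Borel's theorem.
\item[(K4)] A distributional solution of a homogeneous linear partial differential equation with constant coefficients that vanishes on one side of a non-characteristic $C^1$ hypersurface vanishes near that hypersurface. This is Holmgren's theorem \citep[][Theorem~8.6.5]{hormander83}.
\end{enumerate}

\subsection{Relations among Rational Ridge Products}
\begin{Prop}\label{p:rat}
Let $R_1,\ldots,R_k$ be a circuit of rational functions on $\C^p$. Suppose each is a nonzero constant times a product of integer powers of forms $a'z-\zeta$, with $a\in\R^p\setminus\{0\}$ and $\zeta\in\C$. Let $n$ be the dimension of the span of the forms $d\log(R_g/R_h)$. Then the directions $a$ of the zeros and poles of the ratios $R_g/R_h$ span at most $4\max(n-1,0)$ dimensions.
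\end{Prop}

\begin{proof}
For $k=2$ the ratio is constant, so let $k\ge3$. Write the relation as $\sum_gc_g=0$, where $c_g$ is a multiple of $R_g/R_1$ and $c_1=1$. Let $r$ be the transcendence degree of $\C(c_2,\ldots,c_k)$. Modulo constants, the $c_g$ generate a free abelian group of rank $n$, and they are distinct monomials in a basis of it. The relation makes this basis algebraically dependent, so $r\le n-1$. We prove the bound $4r$.

Homogenize with a new variable $z_0$, so that
\[
c_g=\kappa_g\prod_{\ell\in E}\ell^{m_{g\ell}}
\]
has degree zero on $\C^{p+1}$. Here $E$ is a set of pairwise non-proportional linear forms, each of which has a nonzero exponent for some $g$. Put $\lambda_\ell=\sum_gm_{g\ell}c_g$. Differentiating the relation gives
\begin{equation}\label{e:crit}
\sum_{\ell\in E}\lambda_\ell\,d\ell/\ell=0.
\end{equation}
Because $m_{1\ell}=0$ and $c_2,\ldots,c_k$ are linearly independent, a subsum $\sum_{\ell\in E_0}\lambda_\ell$ is identically zero only if $\sum_{\ell\in E_0}m_{g\ell}=0$ for every $g$. Choose $z^0$ at which no form of $E$ vanishes and no nonzero subsum vanishes. Set $\lambda^0_\ell=\lambda_\ell(z^0)$, which is nonzero. Let $Z$ be the closure of an irreducible component, through $z^0$, of the fibre of $c=(c_g)$. It is a cone of codimension at most $r$.

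\textbf{Step 1: a nucleus.}
For an irreducible closed cone $T\subseteq Z$, let $N$ be the span of the forms of $E$ that vanish on $T$. Let $X\supseteq T$ be their common zero set, and define a one-form on $X$ by
\[
\omega_X=\sum_{\ell\in E\setminus N}\lambda_\ell^0\,d\ell/\ell .
\]
Call $T$ \emph{admissible} if $\omega_X$ is the zero covector on $X$ at the general point of $T$, and
\begin{equation}\label{e:codim}
\codim X+2\codim_XT\le2r.
\end{equation}
By \eqref{e:crit}, $Z$ is admissible. Take an admissible $T$ of least dimension. We claim that $\omega_X$ is identically zero.

If it is not, it has a nonzero residue along a hyperplane $H\subset X$, cut out by a form $\ell_0\notin N$. Because $T\not\subseteq H$ and both contain the origin, $T\cap H$ has a component $T_1$ of dimension $\dim T-1$. Let $X_1\subseteq H$ be the subspace associated with $T_1$.

Suppose $X_1=H$. Then $\ell_0\omega_X$ is regular at the general point of $T_1$, where it is a nonzero multiple of $d\ell_0$. This is impossible, as it vanishes on $T$. Thus $j=\codim_XX_1\ge2$. Passing from $T$ to $T_1$ changes the left side of \eqref{e:codim} by $j-2(j-1)\le0$. For a vector $x\in X_1$, the function $\omega_X(x)$ involves only forms that do not vanish on $X_1$. It is therefore regular at the general point of $T_1$, where it equals $\omega_{X_1}(x)$ and vanishes by continuity. So $T_1$ is admissible, a contradiction.

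Group the forms outside $N$ into classes that are proportional modulo $N$. Rescale them, adjusting the $\kappa_g$, so that forms in one class are congruent modulo $N$. By the claim, the $\lambda_\ell^0$ sum to zero in each class. By the choice of $z^0$,
\begin{equation}\label{e:bal}
\sum_{\ell\text{ in a class}}m_{g\ell}=0\quad\text{for every }g.
\end{equation}
Also, $\dim N\le2r$ by \eqref{e:codim}.

\textbf{Step 2: truncated relations.}
For a space of forms $Y\supseteq N$, define
\[
c_g^Y=\kappa_g\prod_{\ell\in E\cap Y}\ell^{m_{g\ell}},\qquad
\lambda_\ell^Y=\sum_gm_{g\ell}c_g^Y.
\]
By \eqref{e:bal}, $c^Y(z)=\lim_{s\to\infty}c(z+sx)$ for a general $x$ annihilated by $Y$. Every polynomial relation among the $c_g$ therefore holds among the $c_g^Y$. In particular, $\sum_gc_g^Y=0$, and $\C(c^Y)$ has transcendence degree at most $r$.

No $\lambda_\ell^Y$ is identically zero. Indeed, $c^N$ is a limit of $c^Y$ in the same way, so it is enough to consider $Y=N$. Let general points $z^j$ of $Z$ converge to a general point of $T$. At that point, the forms in each class have a common nonzero value. Hence \eqref{e:bal} gives $c^N(z^j)\to c(z^0)$, and $\lambda^N_\ell(z^j)\to\lambda_\ell^0\ne0$.

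\textbf{Step 3: counting.}
Suppose the directions span more than $4r$ dimensions, and put $N_0=N+\C z_0$. Modulo $N_0$, the forms of $E$ are multiples of real vectors that span at least $2r+1$ dimensions. By (K1), there are $x_0,\ldots,x_r\in E$, independent modulo $N_0$, with the following property. Every form of $E$ in $Y=N_0+\sum_i\C x_i$ lies in one of the spaces $N_0+\C x_i$.

Let $y$ be a basis of $N_0$, and regard $c^Y$ as a function of $(y,x_0,\ldots,x_r)$. Differentiating $\sum_gc^Y_g=0$ with respect to $x_i$ gives
\[
\sum_{\ell\in E\cap(N_0+\C x_i),\ \ell\notin N_0}\frac{\lambda_\ell^Y}{x_i+u_\ell(y)}=0,
\]
where the $u_\ell$ are distinct linear forms. The sum is nonempty and its numerators are nonzero. Thus each $x_i$ is algebraic over $\C(y,c^Y)$. This gives $r+1\le r$, a contradiction.
\end{proof}

\subsection{Relations among Meromorphic Ridge Products}
\begin{Prop}\label{p:mer}
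Let $F_g(z)=\prod_{a\in\A}f_{ga}(a'z)$, $g=1,\ldots,k$, where the $f_{ga}$ are nonzero meromorphic functions of finite order on $\C$. Suppose that $\sum_gF_g=0$ on $\C^p$ and that no nonempty proper subsum is identically zero. Then the $F_g$ differ only in a flat of dimension less than $8(k-1)$.
\end{Prop}

\begin{proof}
Let $\V$ be the complex span of the forms $\omega_{gh}=d\log(F_g/F_h)$, so $\dim\V\le k-1$. Their poles are simple and lie on hyperplanes $H=\{a'z=\zeta\}$ with $a\in\A$. The residue along $H$ is a linear functional $m_H\in\V^*$. For a real subspace $Y$, let
\begin{align*}
\V(Y)&=\{\omega\in\V:\ \omega(x)\equiv0\text{ for all }x\in Y^\perp\},\\
\Pc(Y)&=\{\omega\in\V:\ \omega\text{ has finitely many polar hyperplanes with direction outside }Y\}.
\end{align*}
Then $\V(Y)\subseteq\Pc(Y)$, and both spaces increase with $Y$. Moreover, $\V(Y_1\cap Y_2)=\V(Y_1)\cap\V(Y_2)$, so $\dim\V(Y)$ is supermodular.

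\textbf{Step 1: an extremal subspace.}
Choose $U$ to maximize
\[
4\dim\Pc(Y)+4\dim\V(Y)-\dim Y,
\]
taking $U=0$ if it is a maximizer. Either $U=0$ or the maximum is positive, so $\dim U<8(k-1)$. For $Y\supseteq U$, maximality gives
\begin{equation}\label{e:f}
\delta(Y):=\dim(Y/U)-4\dim\{\V(Y)/\V(U)\}\ \ge\ 4\dim\{\Pc(Y)/\Pc(U)\}.
\end{equation}
The function $\delta$ is nonnegative and submodular, and $\delta(U)=0$. Steps 2--5 show that $\V=\V(U)$.

\textbf{Step 2: choosing hyperplanes.}
For $a\in\A\setminus U$, let $\mathcal M_a\subseteq\V^*$ be the annihilator of the forms that have finitely many poles with direction $a$. Call a hyperplane $H$ with this direction \emph{exceptional} if $m_H\notin\mathcal M_a$. Because $\V$ is finite-dimensional, there are finitely many exceptional hyperplanes. The residues of the others span $\mathcal M_a$, even after finitely many are discarded. For $Y\supseteq U$, the annihilator of $\Pc(Y)$ is $\sum_{a\notin Y}\mathcal M_a$. Put $n_1=\dim\{\V/\Pc(U)\}$.

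Let $E$ consist of four copies of the set of pairs $e=(a_e,m_e)$, where $a_e\notin U$ and $m_e$ runs through a basis of $\mathcal M_{a_e}$. For $A\subseteq E$, let $r_2(A)$ be the sum, over the four copies, of the rank of the corresponding $m_e$. Let
\[
r_1(A)=\min_{Y\supseteq U}\big[\delta(Y)+\#\{e\in A:a_e\notin Y\}\big].
\]
This function is zero on the empty set and increases by zero or one when an element is added. It is submodular: if $Y_1$ and $Y_2$ are minimizers for two sets, use $Y_1+Y_2$ for their union and $Y_1\cap Y_2$ for their intersection. So $r_1$ and $r_2$ are matroid rank functions. If $Y$ attains $r_1(A)$, then \eqref{e:f} gives
\[
r_1(A)+r_2(E\setminus A)\ge\delta(Y)+r_2(\{e:a_e\notin Y\})=\delta(Y)+4\dim\{\V/\Pc(Y)\}\ge4n_1.
\]

By (K2), there is a common independent set $B$ of size $4n_1$. Its functionals form four bases of $\{\V/\Pc(U)\}^*$. Let $W$ be the span of its directions. Independence for $r_1$ gives $\delta(Y)\ge|B|$ whenever $Y\supseteq U+W$. Taking $Y=U+W$ shows that the $a_e$, $e\in B$, are linearly independent modulo $U$. It follows that
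\begin{equation}\label{e:stable}
\dim\{Y/(U+W)\}\ge4\dim\{\V(Y)/\V(U)\}\qquad(Y\supseteq U+W).
\end{equation}

Replace the $m_e$, $e\in B$, one at a time by residues $m_{H_e}$ of non-exceptional hyperplanes with direction $a_e$, keeping four bases. At each stage there are infinitely many choices. Put $X=\bigcap_{e\in B}H_e$, with $X=\C^p$ if $B$ is empty. The union of the sets $X$ obtained from all these choices is Zariski dense in $\C^p$, and $P_U$ maps each $X$ onto the complexification of $U$.

\textbf{Step 3: choosing a point.}
Suppose $\V\ne\V(U)$. Call $g$ and $h$ equivalent if $\omega_{gh}\in\V(U)$. There are at least two equivalence classes. Summing within them gives
\begin{equation}\label{e:reps}
\sum_{g\in R}C_g(P_Uz)F_g(z)=0,
\end{equation}
where $R$ is a set of representatives. No $C_g$ is identically zero, because no proper subsum vanishes.

If $\omega_{gh}\in\Pc(U)$, Hadamard's factorization theorem gives
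\begin{equation}\label{e:had}
F_g/F_h=D_{gh}(P_Uz)\,Q_{gh}(z)\,e^{\theta_{gh}(z)}.
\end{equation}
Here $D_{gh}$ collects the factors with $a\in U$, and $\theta_{gh}$ is a polynomial. The function $Q_{gh}$ is a product of integer powers of the equations of exceptional hyperplanes. In particular, $\omega_{gh}(x)$ is rational for $x\in U^\perp$.

By Zariski density, we can choose $X$ and $z^*\in X$ to meet the following finitely many conditions.
\begin{enumerate}
\item[(i)] The point $z^*$ lies on no exceptional hyperplane.
\item[(ii)] If $Y$ is the sum of $U$ and a flat, and $\omega_{gh}\in\Pc(U)\setminus\V(Y)$, then the restriction of $\omega_{gh}$ to $Y^\perp$ is nonzero at $z^*$.
\end{enumerate}
After moving $z^*$ slightly within $X$, the $C_g$ and the factors with $a\in U$ are also holomorphic and nonzero at $z^*$.

\textbf{Step 4: leading terms along $X$.}
For $a\in\A\cap W$, let $H_a$ be the hyperplane with direction $a$ that contains $X$. Define
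\[
M_g(w)=\prod_{a\in\A\cap W}(a'w)^{\ord_{H_a}F_g}.
\]
By (i), no $H_a$ is exceptional, and the $H_a$ include the $H_e$. Therefore the linear map $\omega\mapsto\sum_am_{H_a}(\omega)\,d\log(a'w)$ has kernel exactly $\Pc(U)$. It sends $\omega_{gh}$ to $d\log(M_g/M_h)$.

The distinct functions among the $M_g$ are linearly independent. Otherwise, take a circuit of them. Its forms $\omega_{gh}$ span a subspace of $\V/\Pc(U)$ of some dimension $n\ge1$. Each of the four bases has at least $n$ members that are nonzero on this subspace. The zeros and poles of the ratios in the circuit thus have at least $4n$ independent directions, contrary to Proposition~\ref{p:rat}.

For general $x\in X$ and general $w$,
\[
F_g(x+\varepsilon w)=\varepsilon^{\deg M_g}\{\gamma_g(x)M_g(w)+o(1)\}\qquad(\varepsilon\to0),
\]
where $\gamma_g$ is a nonzero meromorphic function on $X$. Take the terms of lowest order in \eqref{e:reps}, and use the independence just proved. This gives a nonempty set $R_1\subseteq R$, whose members have the same $M_g$, such that $\sum_{g\in R_1}C_g\gamma_g=0$ on $X$. For $g,h\in R_1$, we have $\omega_{gh}\in\Pc(U)$ and $\gamma_g/\gamma_h=(F_g/F_h)|_X$.

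\textbf{Step 5: a second rational relation.}
Restrict this relation to $L=z^*+(U+W)^\perp\subseteq X$. For fixed $h\in R_1$, the functions $Q_{gh}e^{\theta_{gh}}$, $g\in R_1$, are nonzero and linearly dependent on $L$. Take a circuit $S\subseteq R_1$; it has at least two members. By (K3), its exponents differ by constants on $L$, so Proposition~\ref{p:rat} applies on $L$.

Let $n$ be the dimension spanned by the restrictions to $L$ of the $\omega_{gh}$, $g,h\in S$. We obtain a subspace $Y$, the sum of $U+W$ and a flat, such that
\[
\dim\{Y/(U+W)\}\le4\max(n-1,0)
\]
and these $\omega_{gh}$ vanish on $Y^\perp$ at $z^*$. By (ii), they belong to $\V(Y)$. Forms in $\V(U)$ restrict to zero on $L$, and the members of $S$ are inequivalent. Hence $\dim\{\V(Y)/\V(U)\}\ge\max(n,1)$, which contradicts \eqref{e:stable}. Thus $\V=\V(U)$.

\textbf{Step 6: passing to a flat.}
Let $Y_0$ be the flat spanned by the directions of all poles of the $\omega_{gh}$. Because $\V=\V(U)$, we have $Y_0\subseteq U$. By Hadamard's theorem, $F_g/F_1=D_g(P_{Y_0}z)e^{\theta_g(z)}$ with $\theta_g$ a polynomial. Group $g$ with $h$ if $\theta_g-\theta_h$ is a function of $P_{Y_0}z$. On a general translate of $Y_0^\perp$, (K3) shows that the sum over each group vanishes. It then vanishes identically, so there is only one group. The $F_g$ therefore differ only in $Y_0$.
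\end{proof}

\subsection{Automatic Regularity}
\begin{Prop}\label{p:reg}
Let $k\ge3$, and suppose that ridge products $F_g=\prod_af_{ga}(a't)$ satisfy $1+F_2+\cdots+F_k=0$ on a ball $\Omega$. Suppose that, for each $a\in\A$, every ball in $\Omega$ has a slice $a't=s$ on which $F_2,\ldots,F_k$ are linearly independent. Then, on some ball in $\Omega$, all the factors $f_{ga}$ agree with meromorphic functions of finite order on $\C$.
\end{Prop}

\begin{proof}
For a fixed $a$, put $R_g(t)=\prod_{b\ne a}f_{gb}(b't)$. The relation becomes
\begin{equation}\label{e:slice}
\sum_{g\ge2}f_{ga}(s)R_g(sa+y)=-1\qquad(y\in a^\perp).
\end{equation}
Call $s$ \emph{good} for $a$ if the $R_g$ are linearly independent on the corresponding slice of the current ball. The good values form an open set, and this set is dense by assumption.

\textbf{Step 1: a gain in smoothness.}
Suppose all factors are locally of H\"older class $C^\alpha$, with $\alpha>0$ irrational. For a smooth $\chi$ with compact support in a slice, we claim that
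\[
I(s)=\int R_g(sa+y)\chi(y)\,dy
\]
is locally of class $C^{3\alpha/2}$.

Cut off the factors outside the relevant intervals, and take Littlewood--Paley decompositions $f_{gb}=\sum_{j\ge0}f_b^j$. Here $\|f_b^j\|_\infty=O(2^{-j\alpha})$, and $f_b^j$ has frequencies of size about $2^j$, or bounded frequencies if $j=0$. Expand the product. Let $I_j$ collect the terms of $I$ whose largest index is $j$, so that $I_j$ has frequencies $O(2^j)$ in $s$.

Fix a large constant $j_0$. The terms in which two indices exceed $j-j_0$ contribute $O(2^{-2j\alpha})$ in total. In every other term, the frequencies in $y$ have size at least a constant times $2^j$, because no $b$ is parallel to $a$. After integration against $\chi$, these terms contribute $O(2^{-Mj})$ for every $M$. Thus $\|I_j\|_\infty=O(2^{-2j\alpha})$, and Bernstein's inequality proves the claim.

At a good $s$, choose $k-1$ functions $\chi$ for which the matrix of these integrals is invertible. Integrating \eqref{e:slice} and solving shows that the $f_{ga}$ are $C^{3\alpha/2}$ near $s$. There is a point $t$ with $a't$ good for every $a$, so all factors are $C^{3\alpha/2}$ on a smaller ball. After finitely many repetitions, they are $C^k$.

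\textbf{Step 2: independence on every slice.}
Let $E_j(t)\subseteq\C^{k-1}$ be the span of the derivatives of $(R_2,\ldots,R_k)$ along $a^\perp$, of orders zero to $j$. Shrink the ball so that $E_0,\ldots,E_{k-1}$ have constant dimensions, for every $a$. Then $E_j=E_{j+1}$ for some $j\le k-2$. This family of subspaces is closed under differentiation along $a^\perp$, so it is constant on each slice.

It contains the values of $(R_2,\ldots,R_k)$, and some slice is good. Its dimension is therefore $k-1$. Hence the $R_g$ are linearly independent on every open piece of every slice. Step 1 can now be repeated without shrinking the ball, and all factors are $C^\infty$.

\textbf{Step 3: analyticity.}
Translate the centre of the ball to zero, and take $\tau>0$ less than half its radius. Choose $\beta\in(0,1)$ greater than all $|a'b|$ with $a\ne b$. Fix $s_0\in[-\tau,\tau]$. By Step 2, there are arbitrarily small $y_2,\ldots,y_k\in a^\perp$ for which the matrix $\{R_g(s_0a+y_i)\}$ is invertible. Near $s_0$, Cramer's rule gives
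\begin{equation}\label{e:contract}
f_{ga}(s)=\Psi\Big(\big\{f_{hb}(s\,a'b+b'y_i)\big\}_{h,\,i,\,b\ne a}\Big),
\end{equation}
where $\Psi$ is rational and is regular at the values concerned. The arguments on the right can be kept in $[-\tau,\tau]$, and finitely many such formulas cover that interval.

Let $\mu_n$ be the maximum of $|f_{ga}^{(n)}|/n!$ over all factors and over $[-\tau,\tau]$. The chain rule and Cauchy's estimates for $\Psi$ give a constant $C$ such that, for $n\ge1$,
\[
\mu_n\le C\beta^n\mu_n+\sum_{j\ge2}C^j\sum_{\substack{n_1+\cdots+n_j=n\\ n_i\ge1}}\mu_{n_1}\cdots\mu_{n_j}.
\]
Choose $n_0$ with $C\beta^{n_0}\le1/2$, and $\eta>0$ with $2\sum_{j\ge2}C^j16^{j-1}\eta^j\le\eta$. Then choose $K$ so that $\mu_n\le\eta K^n/n^2$ for $1\le n<n_0$. Because $\sum_{n_1+n_2=n}(n_1n_2)^{-2}\le16n^{-2}$, induction gives the same bound for every $n$. The factors are thus holomorphic in a disc of some radius $r_0$ about zero.

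\textbf{Step 4: continuation and growth.}
Use \eqref{e:contract} at $s_0=0$, with the $y_i$ so small that
\[
|s\,a'b+b'y_i|\le\beta\max(|s|,r_0)\qquad(s\in\C).
\]
If all factors are meromorphic for $|s|<r$, where $r\ge r_0$, the formula continues them to $|s|<r/\beta$. Its denominator is not identically zero, because it is nonzero at $s=0$. Hence all factors are meromorphic on $\C$.

Let $T(r)$ be the largest of their Ahlfors--Shimizu characteristics. The inclusion of discs just used bounds the characteristic of each argument of $\Psi$ by $T(\beta r)+O(1)$. Because $\Psi$ is rational, $T(r)\le C_1T(\beta r)+C_1$ for some $C_1$ and all large $r$. So $T$ grows at most polynomially, and the factors have finite order.
\end{proof}

\subsection{A Splitting Theorem}
\begin{Theorem}\label{t:split}
Let $F_1,\ldots,F_k$ be ridge products with $\sum_gF_g=0$ on a ball $\Omega\subset\R^p$. There are a ball $\Omega_1\subseteq\Omega$ and a partition of $\{1,\ldots,k\}$ such that, on $\Omega_1$, every block $S$ satisfies $\sum_{g\in S}F_g=0$, and its members differ only in a flat of dimension less than $8(|S|-1)$.
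\end{Theorem}

\begin{proof}
We use induction on $k$, for all $p$ and $\A$ together. The case $k=2$ is clear. If a nonempty proper subsum vanishes on some ball, apply the induction hypothesis to it and then, on a smaller ball, to its complement. So assume that this does not happen. After division by $F_1$, assume also that $F_1=1$.

Conclusions on slices are transferred to balls as follows. Let $Y$ be a flat, and consider a product of balls in $Y\times Y^\perp$. The flats of a slice $P_Yt=y$ correspond to the flats containing $Y$. There are countably many choices of index sets, flats and a rational ball in $Y^\perp$. For each choice, the set of $y$ at which the specified sums vanish, and the specified terms differ only in the specified flats, is closed. If every $y$ admits a choice, Baire's theorem gives one choice that works for an open set of $y$.

\textbf{Case 1.}
Suppose that, on some ball, the members of a proper subset $S$ with $|S|\ge2$ differ only in a flat $Y$ with $\dim Y\le8(|S|-1)$. Shrink the ball so that $\sum_{g\in S}F_g$ has no zeros. On each slice $P_Yt=y$, this sum is a single ridge product, so the relation has $k-|S|+1$ terms. Apply the induction hypothesis on the slices and transfer the conclusion to a ball. The partition has one block, because no proper subsum vanishes. All $k$ terms then differ only in a flat of dimension less than
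\[
8(|S|-1)+8(k-|S|)=8(k-1).
\]

\textbf{Case 2.}
Suppose there is no such subset. Then the assumption of Proposition~\ref{p:reg} holds. Otherwise, for some $a$, the functions $F_2,\ldots,F_k$ would be linearly dependent on every slice $a't=s$ of some ball. On each slice, induction would give a set $S\subseteq\{2,\ldots,k\}$, with $|S|\ge2$, whose members differ only in a flat of dimension at most $8(|S|-1)-1$. Transferring this to a ball adds the single direction $a$, and puts us in Case 1.

By Proposition~\ref{p:reg}, the relation on some ball extends to a relation on $\C^p$ with meromorphic factors of finite order. It has no vanishing proper subsum, and Proposition~\ref{p:mer} completes the proof.
\end{proof}

\subsection{Model Identifiability}
Let $P=\sum_{g=1}^G\pi_gP_g$, where $\pi_g>0$ and the $P_g$ are IC distributions with characteristic functions $\varphi_g$. Let $\Omega$ be a ball centred at the origin, or all of $\R^p$, on which no $\varphi_g$ vanishes. Every sufficiently small ball about the origin has this property.

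\begin{Definition}\label{d:sep}
The separation $\rho_\Omega(S)$ of a set of components is the least dimension of a subspace $Y$ such that, on some ball in $\Omega$, the $\varphi_g$, $g\in S$, differ only in $Y$.
\end{Definition}

Section~\ref{s:ex} bounds the separation from below using covariance matrices or source directions.

\begin{Theorem}\label{t:id}
Suppose that $P$ has a finite moment of some positive order and that
\begin{equation}\label{e:sep}
\rho_\Omega(S)\ge16|S|-8\qquad\text{for all }S\subseteq\{1,\ldots,G\}\text{ with }|S|\ge2.
\end{equation}
Let $P=\sum_{h=1}^{\tilde G}\tilde\pi_h\tilde P_h$ be any mixture of $\tilde G\le G$ IC distributions with positive weights. Then $\tilde G=G$ and, after relabelling, $\tilde\pi_g=\pi_g$ and $\tilde\varphi_g=\varphi_g$ on $\Omega$. If $\Omega=\R^p$, or if $P$ has an exponential moment, then $\tilde P_g=P_g$ for every $g$.
\end{Theorem}

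In particular, \eqref{e:sep} holds if every pair of components has separation at least $16G-8$.

\begin{proof}
Each component of either mixture is dominated by a multiple of $P$, so it inherits the moments of $P$. Let $\Omega_0\subseteq\Omega$ be the largest centred ball, possibly $\R^p$, on which no $\tilde\varphi_h$ vanishes. On any ball in $\Omega_0$, apply Theorem~\ref{t:split} to
\[
\sum_g\pi_g\varphi_g-\sum_h\tilde\pi_h\tilde\varphi_h=0.
\]
Suppose a block has $s$ terms from the first sum and $\tilde s$ from the second. If $s\ge2$, then $16s-8<8(s+\tilde s-1)$, so $\tilde s>s$. If $s=0$, then also $\tilde s>s$. If $s=1$, then $\tilde s\ge1$. Because $\tilde G\le G$, every block must have $s=\tilde s=1$. Thus $\tilde G=G$, and every ball in $\Omega_0$ contains a ball on which the weighted characteristic functions agree up to a permutation.

It remains to show that this permutation does not change. Relabel so that it is the identity on one such ball. Fix $g$, and let
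\[
D=\log\{\tilde\pi_g\tilde\varphi_g/(\pi_g\varphi_g)\}
\]
be the continuous logarithm on $\Omega_0$ that vanishes on that ball. It is a sum of continuous functions of the $a't$, where $a$ runs through the directions of both mixtures.

Suppose $D$ is not identically zero. Then it vanishes on a closed ball in $\Omega_0$ that has a boundary point $t_0$ in the support of $D$. Let $\nu$ be the normal at $t_0$. For each $a$ not parallel to $\nu$, choose $x_a\perp a$ with $x_a'\nu\ne0$. For every $x\perp\nu$,
\[
\Big(\prod_{a\nparallel\nu}\partial_{x_a}\Big)\partial_xD=0
\]
in the sense of distributions. By (K4), $\partial_xD=0$ near $t_0$. So $D$ is a function of $\nu't$ near $t_0$.

This neighbourhood contains a ball on which $e^D\ne1$. On a smaller ball, $\tilde\pi_g\tilde\varphi_g=\pi_h\varphi_h$ for some $h$, and necessarily $h\ne g$. Then $\rho_\Omega(\{g,h\})\le1$, contrary to \eqref{e:sep}.

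Hence $D=0$, and evaluation at the origin gives $\tilde\pi_g=\pi_g$. If $\Omega_0\neq\Omega$, continuity shows that no $\tilde\varphi_g$ vanishes on the closure of $\Omega_0$, contrary to its maximality. So $\Omega_0=\Omega$. Finally, an exponential moment makes all the characteristic functions real analytic on $\R^p$, so equality on $\Omega$ gives equality everywhere.
\end{proof}

Theorem~\ref{t:split} also limits the ambiguity when there is no separation at all.

\begin{Corollary}
Suppose a distribution with an exponential moment is written in two ways as a finite mixture of IC distributions. The components of the two mixtures can be partitioned into blocks so that, in each block, the two weighted sums are equal as measures. In a block with $s$ members, all differences of cumulant generating functions are, near the origin, functions of a common set of fewer than $8(s-1)$ linear forms.
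\end{Corollary}

\begin{proof}
Apply Theorem~\ref{t:split} near the origin, and extend both conclusions by analyticity.
\end{proof}

\section{Examples}\label{s:ex}
In this section, a $G$-component mixture is called \emph{identifiable} if, apart from relabelling, it has no other representation with at most $G$ IC components.

\subsection{Cluster-Specific Subspaces}
\begin{Corollary}\label{c:cov}
Consider a mixture of $G$ IC distributions that has an exponential moment, and let $\Sigma_g$ be the component covariance matrices. The mixture is identifiable under either of the following conditions.
\begin{enumerate}
\item[(a)] $\Sigma_g-\Sigma_h$ has rank at least $16G-8$ for all $g\ne h$.
\item[(b)] $\Sigma_g=\Sigma_0+D_g$, where the symmetric matrices $D_g$ have linearly independent column spaces, each of dimension at least $16$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The Hessian of $\log(\varphi_g/\varphi_h)$ is continuous and equals $\Sigma_h-\Sigma_g$ at the origin. Where the components in $S$ differ only in $Y$, the columns of these Hessians lie in the complexification of $Y$. Rank is lower semicontinuous. So, for a small $\Omega$, the separation $\rho_\Omega(S)$ is at least the dimension spanned by the columns of all $\Sigma_g-\Sigma_h$ with $g,h\in S$. This dimension is at least $16G-8$ under (a). Under (b), the span is the direct sum of the column spaces of the $D_g$, $g\in S$, which has dimension at least $16|S|$.
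\end{proof}

This applies to mixtures of multiple scaled generalized hyperbolic distributions. Under (a) or (b), no other choice of source laws or directions produces the same distribution from a different set of at most $G$ clusters.

\subsection{Heavy Tails}
\begin{Corollary}
Let $p\ge16G-8$. Suppose that each component is a translate of an invertible linear image of $p$ independent Student $t$ variables, none of which is Cauchy. If no two components share a source direction, the mixture is identifiable.
\end{Corollary}

\begin{proof}
The characteristic function of a $t$ variable with $\nu$ degrees of freedom is positive. Its logarithm is analytic on each half-line, and equals $-\sqrt\nu|s|+\frac12(\nu-1)\log|s|+O(1)$ as $|s|\to\infty$. For $\nu\neq1$, it is therefore not a polynomial on any interval.

Suppose $\varphi_g$ and $\varphi_h$ differ only in $Y$ on a ball. Let $a\notin Y$ be a direction of component $g$, and choose $x\perp Y$ with $a'x\ne0$. For every other direction $b$ of the two components, choose $x_b\perp b$ with $a'x_b\ne0$. Applying $\partial_x\prod_b\partial_{x_b}$ to $\log(\varphi_g/\varphi_h)$ shows that its term in direction $a$ is a polynomial on an interval. This is impossible, so $Y=\R^p$. Theorem~\ref{t:id} now applies with $\Omega=\R^p$.
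\end{proof}

\subsection{A Non-Identifiable Mixture}
The next construction joins copies of a classical three-term identity \citep[see][for such pencils]{pereira08}.

\begin{Prop}
For each $G\ge2$, there is a non-identifiable mixture of $G$ IC distributions on $\R^{8(G-1)}$, with gamma sources, such that $\rho_\Omega(S)\ge8|S|-8$ for every $\Omega$ and every nonempty $S$. Also, for each even $k\ge4$, there is a vanishing sum of $k$ ridge products that has no proper subsum vanishing on a ball, and whose terms differ in $4(k-2)$ dimensions on every ball.
\end{Prop}

\begin{proof}
For $t\in\R^4$, put $z=(4,3,2,1)'+it$ and
\[
u=\frac{(z_1^2-z_2^2)(z_3^2-z_4^2)}{(z_1^2-z_3^2)(z_2^2-z_4^2)},\qquad
v=\frac{(z_1^2-z_4^2)(z_2^2-z_3^2)}{(z_1^2-z_3^2)(z_2^2-z_4^2)}.
\]
Then $u+v=1$, and both are positive at $t=0$. The zeros and poles of each of $u$, $v$ and $v/u$ have directions that span $\R^4$.

Take copies $(u_g,v_g)$, $1<g<G$, and $(u_g^*,v_g^*)$, $1\le g\le G$, on disjoint sets of four variables. Define
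\[
L_1=-1,\qquad L_g=v_2\cdots v_{g-1}u_g\quad(1<g<G),\qquad L_G=v_2\cdots v_{G-1}.
\]
These functions sum to zero, and therefore
\begin{equation}\label{e:ex}
\sum_{g=1}^G\left(\frac{L_g}{u_g^*}-\frac{L_gv_g^*}{u_g^*}\right)=0.
\end{equation}
For each $g$, one of the two signed terms is positive at the origin and the other is negative.

Each linear factor is a positive multiple of some $1+ib't$, and its exponent in each term is $-1$, $0$ or $1$. Multiply \eqref{e:ex} by $(1+ib't)^{-2}$ for every factor. Each term becomes a real multiple of the characteristic function of an IC distribution with gamma sources. Separating the signs and normalizing gives two equal mixtures, each with $G$ components. No two terms are proportional, so the representations are different.

Consider a set $S$ of at least two components from one mixture. Their ratios involve the starred copy for each $g\in S$, and the unstarred copy for each $g\in S\setminus\{1,G\}$. The ratios are rational, so their dependence on a subspace is the same on every ball. Thus $\rho_\Omega(S)\ge4|S|+4(|S|-2)$.

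Finally, a vanishing subsum of \eqref{e:ex} contains both terms with index $g$ or neither, because only these involve the $g$th starred copy. The functions $L_2,\ldots,L_G$ are linearly independent, so no proper subsum vanishes. The $k=2G$ terms differ in all $4(k-2)$ dimensions.
\end{proof}

\section{Conclusion}
A linear bound has been obtained on the number of directions in which mixtures of IC distributions can be locally ambiguous, assuming only a finite moment of some positive order. The bound does not depend on the ambient dimension or on the number of sources. Under the separation condition \eqref{e:sep}, and among representations with at most $G$ components, it identifies the mixing proportions and the component characteristic functions near the origin. It identifies the components themselves if there is an exponential moment, or if their characteristic functions have no zeros and are separated throughout $\R^p$. Unknown component-specific directions therefore raise the separation required only by a constant factor over known common axes.

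Two questions remain. The first is the exact constant in Theorem~\ref{t:split}. For rational circuits, Proposition~\ref{p:rat} gives $4(k-2)$, which \eqref{e:ex} attains; I have not proved this sharper bound in general. The second concerns the JGHD of \citet{tang17}. The results cover its multiple scaled case and its limit with Gaussian noise. They do not cover a noise block that shares one non-degenerate latent scale, because such a block is not built from independent sources.

\end{document}
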